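# A Short Proof of the Near-Optimal Cost Bound for Autonomous Exploration and Multi-Goal Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration, an agent must find the states that are incrementally reachable at expected cost $L$ and learn a near-optimal policy for reaching each of them. Cai, Ma and Du (2022) showed that this can be done at a cumulative cost whose leading term is $\widetilde O(LS_{2L}A/\varepsilon^2)$. Their proof rests on an earlier exploration algorithm and on the minimax regret analysis of stochastic shortest path. We obtain their guarantee from a simpler algorithm, with a short proof that needs neither. The main tool is a comparison lemma: a coarse empirical model preserves the expected total of every nonnegative function to within ten percent in sup norm. Applied to the suboptimality gaps, this constant accuracy suffices to certify $\varepsilon L$-optimality. The proof also gives smaller lower-order terms and covers multi-goal stochastic shortest path.

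## 1 Introduction

An agent in a very large environment can hope to master only the part near its starting state. Lim and Auer (2012) formalized this task as autonomous exploration (AX). It contains the stochastic shortest path (SSP) problem, with two complications: there are many goals, and the agent must discover which goals are within reach.

**Related Work.** The first algorithms were UcbExplore (Lim and Auer, 2012) and DisCo (Tarbouriech et al., 2020). Cai et al. (2022) introduced VALAE. Their main theorem bounds its cumulative cost by

$$\widetilde O\left(\frac{LSA}{\varepsilon^2}+\frac{LS^2A}{\varepsilon}+\frac{L^3S^2A}{c_{\min}^2}\right).\tag{1}$$

Here $S=S_{2L}$ counts the incrementally $2L$-controllable states, $A$ counts the actions, and $c_{\min}$ is the smallest cost. They also proved the lower bound $\Omega(LS_LA/\varepsilon^2)$.

For unit costs, Chen et al. (2023) replaced $S_{2L}$ by $S_{(1+\varepsilon)L}$, at the price of a branching factor or an identifiability assumption. They also obtained multiplicative accuracy and removed a logarithmic dependence on the total number of states. Their algorithm keeps the planner and round structure of VALAE. We know of no earlier proof of (1) that avoids this machinery.

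| Algorithm | Cumulative cost (unit costs) |
|---|---|
| UcbExplore | $\widetilde O(L^3S^2A/\varepsilon^3)$ |
| DisCo | $\widetilde O(L^3S^2A/\varepsilon^2)$ |
| VALAE | $\widetilde O(LSA/\varepsilon^2+LS^2A/\varepsilon+L^3S^2A)$ |
| This paper | $\widetilde O(LSA/\varepsilon^2+L^2SA/\varepsilon+L^2S^2A)$ |

*Table 1: Upper bounds for AX. The last row is never of larger order than the third.*

### 1.1 Contributions

1. We prove the full guarantee of the main theorem of Cai et al. (2022), with the same inputs, outputs and parameter range. The algorithm attaining it is new, and we make no claim about VALAE itself. The proof imports only classical concentration inequalities and the existence of optimal stationary policies.
2. Their theorem also states that the cost is $\widetilde O(LSA/\varepsilon^2)$ when $\varepsilon\le\min(1/S,c_{\min}/L)$. This does not follow from (1) alone: for $c_{\min}=1$ and $S=L=1/\varepsilon$, the third term is $L$ times the first. Our sharper bound does imply it.

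### 1.2 Main Difficulties and Technique Overview

**Comparing Gaps Instead of Values.** The learned value function depends on the samples, and controlling this dependence is a large part of the usual analysis. Our certificate avoids it. A policy's suboptimality is the expected total of its nonnegative gaps $Q^*-V^*$ (Kakade and Langford, 2002). By the comparison lemma, it suffices to bound this total in the empirical model. There we shift the costs by the potential $V^*$, as in Ng et al. (1999), which leaves only noise involving the fixed vector $V^*$.

**Starting Where the Uncertainty Is Largest.** The comparison holds in sup norm, so uncertainty must be small from every starting state. This is affordable in AX, since travelling to any known state costs $O(L)$. The number of episodes is then bounded by following the product of the visit counts.

**Borrowed Ideas.** Growing a known set by uniform sampling comes from DisCo. The two-stage design, the merged state and the use of fresh samples follow Cai et al. (2022). Bonuses of order $1/n$, with a stopping rule based on their empirical total, come from Ménard et al. (2021), building on Kaufmann et al. (2021). Tarbouriech et al. (2022) choose goals by largest uncertainty, and Qiao et al. (2022) use a constant-factor model to guide exploration. Bounding model error by variance and Hellinger distance follows Wang et al. (2024a,b). The law of total variance is used as in Azar et al. (2017).

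## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the sup norm. For a distribution $p$ and a vector $v$, let $pv=\sum_s p(s)v(s)$ and $\mathbb V(p,v)=p(v^2)-(pv)^2$. Inequalities between functions are pointwise.

**Markov Decision Process.** There is a finite state space $\mathcal S$, an initial state $s_0$, and a set $\mathcal A$ of $A$ actions. Playing $a$ at $s$ produces a fresh pair $(C,s')$. The cost $C\in[c_{\min},1]$ has mean $c(s,a)$, and $s'\sim P_{s,a}$. The agent knows $c_{\min}>0$ but neither $c$ nor $P$.

**Assumption 2.1.** An action $\mathrm{RESET}\in\mathcal A$ leads from every state to $s_0$ at a fixed cost $c_{\mathrm{RESET}}\in[c_{\min},1]$.

Policies are stationary and deterministic. Let $V_g^\pi(s)\in[0,\infty]$ be the expected cost of reaching $g$ from $s$ under $\pi$. A policy is *proper* if it reaches $g$ almost surely from every state. It is *restricted on* $\mathcal K$ if it plays RESET outside $\mathcal K$. The optimal value among such policies is $V^*_{\mathcal K,g}$.

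**Definition 2.2 (Incrementally $L$-controllable states).** For a partial order $\prec$ on $\mathcal S$, define $\mathcal S_L^\prec$ inductively. It contains $s_0$, and it contains $s$ whenever some policy restricted on $\{s'\in\mathcal S_L^\prec:s'\prec s\}$ has $V_s^\pi(s_0)\le L$. Put $\mathcal S_L^\to=\bigcup_\prec\mathcal S_L^\prec$ and $S_L=|\mathcal S_L^\to|$.

**Autonomous Exploration and Multi-Goal SSP.** Given $L,\varepsilon,\delta$, an AX algorithm must return a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies with $V_g^{\pi_g}(s_0)\le(1+\varepsilon)L$ for $g\in\mathcal S_L^\to$. It is judged by the sum $C_T$ of all costs it pays. In multi-goal SSP we have $\mathcal S_L^\to=\mathcal S$, and an $\varepsilon L$-optimal policy is required for each goal in a given set $\mathcal G$.

**Expected Totals.** Fix $\mathcal K\ni s_0$ and a goal $g$. Merge all states outside $\mathcal K\cup\{g\}$ into one state $x$ whose only action is RESET, and stop the process at $g$. This leaves the values of policies restricted on $\mathcal K$ unchanged. For a function $f$ on the state-action pairs of the merged MDP, define

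$$G^\pi f(s)=\mathbb E\Big[\sum_{t=1}^{\tau}f(s_t,\pi(s_t))\,\Big|\,s_1=s\Big],$$

where $\tau$ is the number of steps taken to reach $g$. Thus $G^\pi c=V_g^\pi$, and $G^\pi1\le V_g^\pi/c_{\min}$ is the expected hitting time.

### 2.1 Review of Prior Algorithms

VALAE first calls DisCo at constant accuracy. It then plans by value iteration with skewed transitions and variance-dependent bonuses, and tests each policy by repeated execution. Each round ends in a success, a failure or a skip. Failures are counted by comparing a lower bound on regret with an upper bound adapted from Tarbouriech et al. (2021). Our algorithm solves only ordinary SSP problems and never tests a policy. Its analysis does not involve regret.

## 3 Algorithms and Sample Complexity Bounds

The algorithm keeps a set $\mathcal K$ of known states, of size $k$, and a policy $\nu_s$ for each $s\in\mathcal K$. To *travel to $s$* means to play RESET and then follow $\nu_s$ until $s$ is reached. Transitions seen while travelling are not recorded.

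Let $n(s,a)$ be the number of recorded samples of $(s,a)\in\mathcal K\times\mathcal A$, and let $\widehat c,\widehat P$ be the resulting empirical estimates. At $x$ we use the true transition and cost, which one RESET reveals. Write $\widehat G^\pi$ for $G^\pi$ computed under $\widehat P$.

The routine $\mathrm{Fill}(m)$ brings every count up to $m$. While some $n(s,a)<m$, it travels to $s$, plays $a$, and records the outcome.

Set $H=\lceil5L/c_{\min}\rceil$ and $\rho=1/(1500H)$. Let $m_k$ be the least positive integer with

$$\sum_{n\ge m_k}18(2n+1)e^{-n\rho/(8k+8)}\le\frac{\delta}{10k^3A}.\tag{2}$$

Then $m_k$ is nondecreasing in $k$, and $2H\le m_k=O(kH\log(kHA/\delta))$.

### 3.1 Discovering the Known States

Discovery uses the empirical model with no bonus.

> **Algorithm 1.** Start with $\mathcal K=\{s_0\}$ and $\nu_{s_0}\equiv\mathrm{RESET}$.
>
> 1. Run $\mathrm{Fill}(m_k)$.
> 2. For each $g\notin\mathcal K$, compute a policy $\pi$ restricted on $\mathcal K$ that minimizes $\widehat G^\pi\widehat c$ at all states.
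> 3. If $\widehat G^\pi\widehat c\,(s_0)\le3L/2$ for some $g$, add one such $g$ to $\mathcal K$, set $\nu_g=\pi$, and return to step 1. Otherwise stop.

### 3.2 Learning the Goal-Conditioned Policies

Now $\mathcal K$ is fixed. Set

$$\lambda=\frac{\varepsilon}{400L},\qquad \beta=\frac1\lambda\ln\frac{10k^2A}{\delta},\qquad m=\max\Big\{m_k,\Big\lceil\frac{10\beta}{c_{\min}}\Big\rceil\Big\}.$$

The bonus is $b(s,a)=\beta/n(s,a)$ on $\mathcal K\times\mathcal A$, and $b=0$ at $x$.

> **Algorithm 2.** Erase all samples and run $\mathrm{Fill}(m)$. Then treat each $g\in\mathcal K$ in turn, keeping the samples from one goal to the next.
>
> 1. Compute a policy $\pi$ restricted on $\mathcal K$ that minimizes $\widehat G^\pi(\widehat c-b)$ at all states.
> 2. If $\|\widehat G^\pi b\|\le\varepsilon L/4$, output $\pi_g=\pi$ and move to the next goal.
> 3. Otherwise run one *episode*. Travel to a state $s\in\mathcal K$ maximizing $\widehat G^\pi b$. Follow $\pi$ until $g$ is reached or $2H$ steps have passed, recording every transition made from a state of $\mathcal K$. Return to step 1.

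Since $b\le c_{\min}/10$, every planning step is an SSP problem with positive costs on at most $k+2$ states, solvable by linear programming. Algorithm 1 needs to plan only for observed states, since the others have infinite empirical value.

**Theorem 3.1 (Cumulative Cost for AX).** *Let $L\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $S=S_{2L}$, and let Assumption 2.1 hold. With probability at least $1-\delta$, Algorithm 1 followed by Algorithm 2 terminates. It returns a set with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S_{2L}^\to$ and policies restricted on $\mathcal K$ with*

$$V_g^{\pi_g}(s_0)\le V^*_{\mathcal K,g}(s_0)+\varepsilon L\qquad\text{for all }g\in\mathcal K,$$

*at cumulative cost*

$$C_T=O\left(\Big(\frac{LSA}{\varepsilon^2}+\frac{L^2SA}{c_{\min}\varepsilon}+\frac{L^2S^2A}{c_{\min}}\Big)\log^2\frac{2LSA}{c_{\min}\varepsilon\delta}\right).\tag{3}$$

*In particular $C_T$ satisfies (1), and $C_T=\widetilde O(LSA/\varepsilon^2)$ when $\varepsilon\le\min(1/S,c_{\min}/L)$.*

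This solves AX, because $V^*_{\mathcal K,g}(s_0)\le L$ for $g\in\mathcal S_L^\to$. If $\mathcal S_L^\to=\mathcal S$, then $\mathcal K=\mathcal S$ and the restriction on policies is vacuous, which gives the following.

**Theorem 3.2 (Cumulative Cost for Multi-Goal SSP).** *If moreover $\mathcal S_L^\to=\mathcal S$, then with probability at least $1-\delta$ the same algorithm returns an $\varepsilon L$-optimal policy for every goal, at cost (3) with $S=|\mathcal S|$.*

## 4 Conclusion

One comparison lemma justifies state discovery, bounds the cost of exploratory policies, certifies the output, and shows that each episode makes progress. It would be interesting to know whether the same approach can replace $S_{2L}$ by $S_{(1+\varepsilon)L}$ without a branching factor.

## A Basic Properties of Policies

In a finite MDP with nonnegative costs, one stationary deterministic policy minimizes the expected total cost from all states, and its $[0,\infty]$-valued value function satisfies the Bellman optimality equation (Puterman, 1994, Sect. 7.3). Since RESET is always available, this gives

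$$\|V^*_{\mathcal K,g}\|\le V^*_{\mathcal K,g}(s_0)+1.\tag{4}$$

The same holds in the model $(\widehat c,\widehat P)$.

Write $Pv$ and $\mathbb V(P,v)$ for the functions $(s,a)\mapsto P_{s,a}v$ and $(s,a)\mapsto\mathbb V(P_{s,a},v)$. A relation holds *along $\pi$* if it holds at $(s,\pi(s))$ for all $s\ne g$. A proper policy has finite expected hitting time because the state space is finite. Telescoping therefore gives

$$G^\pi(v-Pv)=v\qquad\text{if $\pi$ is proper and }v(g)=0.\tag{5}$$

**Lemma A.1 (Total Variance).** *Let $\pi$ be proper, $0\le v\le B$, $v(g)=0$ and $r\ge0$. If $v\le r+Pv$ along $\pi$, then $G^\pi\mathbb V(P,v)\le2B\,G^\pi r$.*

*Proof.* Along $\pi$ we have $v^2-(Pv)^2=(v-Pv)(v+Pv)\le2Br$. Hence $\mathbb V(P,v)\le2Br-(v^2-P(v^2))$. Apply $G^\pi$ and use (5) for $v^2$. ∎

## B High-Probability Event

Call the samples of $(s,a)$ *$k$-accurate* if $|\widehat c(s,a)-c(s,a)|\le c(s,a)/10$ and, for every $X\subseteq\mathcal S$ with $|X|\le k+1$,

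$$\sum_Y\Big(\sqrt{\widehat P_{s,a}(Y)}-\sqrt{P_{s,a}(Y)}\Big)^2\le\rho,\tag{6}$$

where $Y$ ranges over the singletons of $X$ and the set $\mathcal S\setminus X$. The model is *accurate* if all pairs in $\mathcal K\times\mathcal A$ are $|\mathcal K|$-accurate. Taking $X=\mathcal K\cup\{g\}$ shows that (6) then holds for the transitions of every merged MDP.

During Algorithm 2, for $g\in\mathcal K$ and $V=V^*_{\mathcal K,g}$, define

$$\xi=\widehat c-c+(\widehat P-P)V,\qquad \sigma^2(s,a)=\operatorname{Var}\big(C+V(s')\mid s,a\big).$$

Both vanish at $x$.

**Definition B.1.** Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where:

- $\mathcal E_1$ is the event that the model is accurate at every planning step of both algorithms.
- $\mathcal E_2$ is the event that $|\xi|\le\lambda\sigma^2+b$ at every planning step of Algorithm 2, for every $g\in\mathcal K$ with $\|V^*_{\mathcal K,g}\|\le3L$.

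**Lemma B.2.** $\mathbb P(\mathcal E)\ge1-\delta/2$.

*Proof.* Whether a transition is recorded is decided before its outcome is seen. So we may regard the records of a pair as successive terms of an i.i.d. sequence. This sequence is drawn when the state enters $\mathcal K$, and drawn afresh when Algorithm 2 begins.

For $\mathcal E_1$ we use the Vapnik–Chervonenkis relative deviation inequality (Cortes et al., 2019, Sect. 3, with $\alpha=2$). Let $\widehat p$ be the empirical measure of $n$ i.i.d. draws from $p$, and consider a class of sets with at most $\Pi$ traces on any $2n$ points. Then for $u>0$, with probability at least $1-8\Pi e^{-nu/4}$, every $Y$ in the class satisfies

$$|\widehat p(Y)-p(Y)|\le\sqrt{u\max\{\widehat p(Y),p(Y)\}}.$$

This inequality implies $(\sqrt{\widehat p(Y)}-\sqrt{p(Y)})^2\le u$.

Put $z=(2n+1)e^{-n\rho/(8k+8)}$. Three estimates cover $k$-accuracy:

- For singletons, take $\Pi=2n+1$ and $u=\rho/(2k+2)$. The failure probability is at most $8z$.
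- For complements of sets of size at most $k+1$, take $\Pi=(2n+1)^{k+1}$ and $u=\rho/2$. The failure probability is at most $8z^{k+1}$.
- For the cost, Chernoff's bound gives failure probability at most $2e^{-nc_{\min}/300}\le2z$.

So $n$ samples fail to be $k$-accurate with probability at most $18z$, a bound that is trivial if $z>1$. Sum over $n\ge m_k$ using (2), and over the $kA$ pairs of the first $k$ admitted states. Algorithm 1 contributes at most $\sum_k\delta/(10k^2)\le\delta/5$, and Algorithm 2 at most $\delta/10$.

For $\mathcal E_2$, condition on the run of Algorithm 1, which fixes each $V$. Fix $(s,a,g)$, and let $Z_i$ be the centered value of $C+V(s')$ in the $i$-th record. Since $\lambda|Z_i|\le4\lambda L\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, both processes

$$\exp\Big(\pm\lambda\sum_{i\le n}Z_i-n\lambda^2\sigma^2(s,a)\Big)$$

are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each ever exceeds $e^{\lambda\beta}$ with probability at most $e^{-\lambda\beta}=\delta/(10k^2A)$. If neither does, then $|\xi|\le\lambda\sigma^2+\beta/n$ for all $n$. A union bound over the $2k^2A$ processes costs $\delta/5$. ∎

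## C Analysis of the Planning Steps

### C.1 The Comparison Property

**Lemma C.1 (Comparison).** *Suppose the model is accurate, and that $\|G^\pi1\|\le H$ or $\|\widehat G^\pi1\|\le H$. Then $\pi$ is proper in both models, and every $f\ge0$ satisfies*

$$\|G^\pi f-\widehat G^\pi f\|\le\tfrac1{10}\min\big\{\|G^\pi f\|,\|\widehat G^\pi f\|\big\}.$$

The statement is deterministic, so $\pi$ and $f$ may depend on the samples.

*Proof.* We use only (6), which is symmetric in $P$ and $\widehat P$. So assume $\|G^\pi1\|\le H$, and drop the superscript $\pi$. We claim that for $f\ge0$ and any finite $v\ge0$ with $v(g)=0$,

$$v=f+\widehat Pv\ \text{ along }\pi\quad\Longrightarrow\quad\|v-Gf\|\le\|v\|/11.\tag{7}$$

If $v=0$, then $f=0$ along $\pi$ and (7) is clear. Otherwise rescale $v$ and $f$ so that $\|v\|=1$, and put $d=(\widehat P-P)v$. For $p=P_{s,a}$ and $q=\widehat P_{s,a}$, write

$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$

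Take the inner product with $v-pv$, whose entries lie in $[-1,1]$. Cauchy–Schwarz and (6) give

$$|d|\le2\sqrt{\rho\,\mathbb V(P,v)}+\rho\le\tfrac1{50}\mathbb V(P,v)+51\rho.\tag{8}$$

Let $D=\|G|d|\|$, which is finite. Since $v=f+d+Pv$ along $\pi$, (5) gives $v=Gf+Gd$. Hence $\|v-Gf\|\le D$ and $Gf\le1+D$. Lemma A.1 with $r=f+|d|$ now gives $G\mathbb V(P,v)\le2+4D$. Applying $G$ to (8),

$$D\le\frac{2+4D}{50}+\frac{51}{1500}.$$

So $D<1/11$, which proves (7).

Apply (7) first with $f=0$ and with $v(s)$ the probability of never reaching $g$ from $s$ under $\widehat P$. This gives $v=0$, so $\pi$ is proper under $\widehat P$. We may therefore apply (7) with $v=\widehat Gf$. It gives $\|v-Gf\|\le\|v\|/11$, and hence also $\|v\|/11\le\|Gf\|/10$. ∎

### C.2 Correctness of Discovery

**Lemma C.2.** *If the model is accurate at every planning step of Algorithm 1, then that algorithm stops almost surely, with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S_{2L}^\to$. Every $g\in\mathcal K$ satisfies $\|V_g^{\nu_g}\|\le5L$ and $\|V^*_{\mathcal K,g}\|\le3L$.*

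*Proof.* The bounds are immediate for $g=s_0$. Suppose $g$ is admitted with policy $\pi$. By (4), $\|\widehat G^\pi\widehat c\|\le2.5L$, so Lemma C.1 applies and

$$V_g^\pi\le\tfrac{10}9G^\pi\widehat c\le\tfrac{10}9\big(\widehat G^\pi\widehat c+0.25L\big).$$

This is at most $2L$ at $s_0$ and at most $5L$ everywhere. Ordering $\mathcal K$ by admission time shows that $\mathcal K\subseteq\mathcal S_{2L}^\to$. All travel ends almost surely, so the algorithm stops. The policy $\nu_g$ remains restricted on $\mathcal K$ as $\mathcal K$ grows, so (4) gives $\|V^*_{\mathcal K,g}\|\le3L$.

Suppose that at termination some $g\notin\mathcal K$ has $V^*_{\mathcal K,g}(s_0)\le L$. Its optimal policy $\pi^*$ has $\|G^{\pi^*}c\|\le2L$ by (4). Lemma C.1 gives

$$\widehat G^{\pi^*}\widehat c\,(s_0)\le1.1\,\widehat G^{\pi^*}c\,(s_0)\le1.1(L+0.2L)<3L/2,$$

which contradicts termination. For any order $\prec$, a minimal element of $\mathcal S_L^\prec\setminus\mathcal K$ would be such a $g$. Hence $\mathcal S_L^\to\subseteq\mathcal K$. ∎

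### C.3 Bounded Cost and Near-Optimality

**Lemma C.3.** *Consider a planning step of Algorithm 2 with goal $g$, an accurate model, and $\|V^*_{\mathcal K,g}\|\le3L$. Let $\pi$ be the policy computed.*

*(a) We have $\|V_g^\pi\|\le5L$.*

*(b) If also $|\xi|\le\lambda\sigma^2+b$ and $\|\widehat G^\pi b\|\le\varepsilon L/4$, then $\|V_g^\pi-V^*_{\mathcal K,g}\|\le\varepsilon L$.*

*Proof.* Write $V=V^*_{\mathcal K,g}$, and let $\pi^*$ attain it.

(a) We have $0.8c\le\widehat c-b\le1.1c$. By the choice of $\pi$ and Lemma C.1 for $\pi^*$,

$$0.8\,\widehat G^\pi c\le\widehat G^\pi(\widehat c-b)\le\widehat G^{\pi^*}(\widehat c-b)\le1.1^2\cdot3L.$$

Thus $\|\widehat G^\pi c\|\le4.54L$. So Lemma C.1 applies to $\pi$ as well, and $\|V_g^\pi\|\le1.1\cdot4.54L\le5L$.

(b) Let $\mu$ be either $\pi$ or $\pi^*$. We have $\sigma^2\le2c+2\mathbb V(P,V)$, and $V\le c+PV$ for every action. Lemma A.1 gives $G^\mu\sigma^2\le(2+12L)G^\mu c\le70L^2$. Hence $\widehat G^\mu\sigma^2\le77L^2$ by Lemma C.1.

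The gap $\Delta=c+PV-V$ is nonnegative and vanishes along $\pi^*$. Since $\widehat c=(V-\widehat PV)+\Delta+\xi$, applying (5) in each model gives

$$V_g^\pi-V=G^\pi\Delta,\qquad \widehat G^\mu(\widehat c-b)=V+\widehat G^\mu(\Delta+\xi-b).$$

The last expression is no larger for $\mu=\pi$ than for $\mu=\pi^*$. Therefore

$$\widehat G^\pi\Delta\le\widehat G^\pi(b-\xi)+\widehat G^{\pi^*}(\xi-b)\le2\widehat G^\pi b+\lambda\big(\widehat G^\pi\sigma^2+\widehat G^{\pi^*}\sigma^2\big)\le\Big(\frac12+\frac{154}{400}\Big)\varepsilon L.$$

Lemma C.1 with $f=\Delta$ yields $\|G^\pi\Delta\|\le1.1\cdot0.885\,\varepsilon L\le\varepsilon L$. ∎

## D Proof of Theorem 3.1

*Proof idea.* On $\mathcal E$, Lemmas C.2 and C.3 show that the output is correct. It remains to count the episodes and add up their costs. Each episode shrinks the product of the reciprocal counts by a fixed factor in expectation, yet this product can decay only polynomially.

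**Lemma D.1 (Number of Episodes).** *Let*

$$\eta=\frac{\varepsilon L}{24\beta}=\frac{\varepsilon^2}{9600\ln(10k^2A/\delta)},\qquad N=\Big\lceil\frac2\eta\Big(kA\ln\frac{2kA}\eta+\ln\frac5\delta\Big)\Big\rceil.$$

*The probability that $\mathcal E_1$ holds and Algorithm 2 starts at least $N$ episodes, over all goals together, is at most $\delta/5$.*

*Proof.* Condition on the run of Algorithm 1. Let $I_j$ indicate that episode $j$ is started and that the model was accurate at all planning steps of both algorithms up to that moment. Consider the history at the start of such an episode, with policy $\pi$ and chosen state $s$. Hold $b$ and $n$ at their values at that moment.

The function $\widehat G^\pi b$ takes the same value at $x$ as at $s_0$. So $u:=\widehat G^\pi b(s)=\|\widehat G^\pi b\|>\varepsilon L/4$. Lemmas C.2 and C.3(a) give $\|G^\pi1\|\le H$, and hence $\mathbb P(\tau>2H)\le1/2$.

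Let $X$ be the sum of $1/n(s_t,a_t)$ over the recorded steps of the episode. By the Markov property and Lemma C.1,

$$\beta\,\mathbb EX\ge G^\pi b(s)-\tfrac12\|G^\pi b\|\ge0.9u-0.55u\ge u/3.$$

Thus $\mathbb EX\ge2\eta$. Also $0\le X\le2H/m\le1$.

Let $n_j$ denote the counts after episode $j$, and put $\Psi_j=\prod_{s,a}m/n_j(s,a)$, so that $\Psi_0=1$. Since $\prod_i(1+y_i)\ge1+\sum_iy_i$ for $y_i\ge0$,

$$\Psi_j\le\frac{\Psi_{j-1}}{1+X}\le\Big(1-\frac X2\Big)\Psi_{j-1}.$$

The indicators $I_j$ are nonincreasing, and each is determined before its episode. Induction gives $\mathbb E[I_N\Psi_N]\le e^{-\eta N}$.

On the other hand, $n_N\le m+2HN\le m(1+N)$, so $\Psi_N\ge(1+N)^{-kA}$. Therefore

$$\mathbb P(I_N=1)\le(1+N)^{kA}e^{-\eta N}\le\Big(\frac{2kA}\eta\Big)^{kA}e^{-\eta N/2}\le\frac\delta5.$$

The middle step uses $1+N\le ye^{N/y}$ with $y=2kA/\eta\ge1$. ∎

*Proof of Theorem 3.1.* By Lemmas B.2 and D.1, with probability at least $1-7\delta/10$ the event $\mathcal E$ holds and fewer than $N$ episodes occur. Lemmas C.2 and C.3 then give termination, the inclusions for $\mathcal K$, and the guarantee for each $\pi_g$.

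On this event $k\le S$. The number of Fill samples and episodes together is therefore at most the deterministic quantity

$$R=SA(m_S+m)+N=O\left(\Big(\frac{LS^2A}{c_{\min}}+\frac{LSA}{c_{\min}\varepsilon}\Big)\ell+\frac{SA}{\varepsilon^2}\,\ell^2\right),\qquad \ell=\log\frac{2LSA}{c_{\min}\varepsilon\delta},$$

where $m$ and $N$ are evaluated at $k=S$. Each sample or episode consists of at most two single actions and at most two *runs*. A run is an execution of one policy towards its goal, possibly cut short. By Lemmas C.2 and C.3(a), every run is *good*, meaning that its policy has expected cost at most $5L$ from every state.

We bound the cost $W$ of a good run by the tail argument of Cohen et al. (2020). From any state, the remaining cost exceeds $10L$ with probability at most $1/2$, by Markov's inequality. The step that crosses this level overshoots by at most $1\le L$. The strong Markov property gives $\mathbb P(W>11Li)\le2^{-i}$ for all integers $i\ge0$, conditionally on the past. Hence

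$$\mathbb E\big[e^{W/(22L)}\mid\text{past}\big]\le\sum_{i\ge0}2^{-i}e^{(i+1)/2}\le e^3.$$

Whether a run is good is determined before it starts. Multiply these bounds and apply Markov's inequality. With probability at least $1-\delta/5$, the good runs among the first $2R$ runs cost at most $22L(6R+\ln(5/\delta))$ in total. So with probability at least $1-\delta$, all the conclusions above hold and

$$C_T\le2R+22L\big(6R+\ln(5/\delta)\big)=O(LR),$$

which gives (3).

Finally, put $h=L/c_{\min}\ge1$. Up to logarithms, (3) equals $LSA(\varepsilon^{-2}+h\varepsilon^{-1}+hS)$. Since $h\varepsilon^{-1}\le\varepsilon^{-2}+h^2$, this is $O(LSA\varepsilon^{-2}+LS^2Ah^2)$, which implies (1). If $\varepsilon\le\min(1/S,1/h)$, each of the three terms in parentheses is at most $\varepsilon^{-2}$, so $C_T=\widetilde O(LSA/\varepsilon^2)$. ∎
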